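\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cw}{\underset{\xi}{\overset{p}{\leadsto}}}

\begin{document}

\title{A Short Proof of Weak Convergence for Local Wald Estimators in Regression Discontinuity and Kink Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform inference in regression discontinuity and kink designs often rests on the weak convergence theorem of Chiang, Hsu and Sasaki (2019).
Its existing proof combines a uniform Bahadur representation with a functional central limit theorem for manageable arrays, and the companion bootstrap theorem calls on a second functional limit theorem.
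This paper derives both results from one inequality for Gaussian sums, which is proved in a few lines.
No maximal inequality or functional central limit theorem is imported.
Three hypotheses need a precise form, and we show by example that their weakest literal readings make the theorems false.
For the fuzzy quantile design with a local polynomial first stage, these precise forms hold automatically.
\smallskip\\
{\bf Keywords:} local Wald estimator, maximal inequality, multiplier bootstrap, regression discontinuity design, regression kink design, weak convergence
\smallskip\\
{\bf JEL Codes:} C01, C14, C21
\end{abstract}

\section{Introduction}

A causal effect in a regression discontinuity design (RDD) or a regression kink design (RKD) is usually estimated by a local Wald ratio, the jump of one local polynomial fit divided by the jump of another.
For distributional and quantile effects this ratio is a random function, and confidence bands require its limit as a process.
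Chiang, Hsu and Sasaki (2019; henceforth CHS) obtain that limit for sharp and fuzzy, mean and quantile designs at once.
This is their main result, Theorem 1.
Their Theorem 2 justifies a multiplier bootstrap.

The existing proof draws on a good deal of empirical process theory.
A three-step uniform Bahadur representation invokes the maximal inequality of Chernozhukov, Chetverikov and Kato (2014) twice.
Its leading term is checked against the five conditions of Pollard's (1990) functional central limit theorem, with manageability deduced from Andrews (1994) and Kosorok (2008).
The bootstrap then needs the multiplier limit theorem of Kosorok (2003).

This paper proves both theorems without any of these results.
A single elementary inequality controls the design matrix, the sample covariance, the increments of the process and of its bootstrap version, and the first-stage error.
The only outside inputs are Lindeberg's central limit theorem, the equicontinuity criterion for weak convergence, and the delta method.

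One qualification is unavoidable.
Under the weakest literal reading of its assumptions, Theorem 1 of CHS is false.
We prove its full conclusion under the reading that their own proof uses, and with less smoothness than they require.
Their Theorem 2 also needs a restriction on the first stage, which the estimator they propose satisfies.

Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:overview} explains the argument.
Section \ref{sec:framework} states the theorems, Section \ref{sec:ext} allows estimated bandwidths, and Section \ref{sec:summary} sums up.
Appendix \ref{sec:math} contains the proofs and Appendix \ref{sec:counter} the counterexamples.

\section{Relation to the Literature}\label{sec:lit}

The techniques used here are classical, and we record where each comes from.

{\bf Literature on Local Designs:}
The framework and both theorems are due to CHS, who build on Frandsen, Fr\"olich and Melly (2012) and Calonico, Cattaneo and Titiunik (2014).
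Chen, Chiang and Sasaki (2020) and Van Dijcke (2025) reuse their machinery in other designs.
We know of no different proof at the same level of generality.
The least squares algebra below is standard (Fan and Gijbels, 1996).

{\bf Literature on Local Empirical Processes:}
Einmahl and Mason (1997) prove limit theorems for local empirical processes indexed by functions.
Cattaneo, Masini and Underwood (2026) obtain couplings for local polynomial processes, with rates that we do not pursue.
We treat the bandwidth as a free index, as do Einmahl and Mason (2005) and Portier (2021).

{\bf Literature on Functional Central Limit Theorems:}
Our inequality is a crude form of Dudley's (1967) chaining bound.
The plan of controlling a random metric by a law of large numbers for squares, and then chaining, is that of Pollard (1990, Section 10) and van der Vaart and Wellner (1996, Section 2.11).
Those proofs truncate the summands.
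We instead pull the largest envelope out of the squares, a device that also appears in the proof of Theorem 5.2 of Chernozhukov, Chetverikov and Kato (2014).

{\bf Literature on Multiplier Bootstrap:}
Gin\'e and Zinn (1991) derive central limit theorems from a conditionally Gaussian process.
Following them, we symmetrize with normal variables, so the process that bounds the estimator is the bootstrap process itself.
The final finite-dimensional approximation is as in van der Vaart and Wellner (1996, Theorem 2.9.6).

\section{An Overview}\label{sec:overview}

Collect the $n$ normalized, kernel-weighted residuals at index $t$ in a vector $z(t)\in\R^n$.
The estimator is driven by $\sum_i z_i(t)$, and the bootstrap by $\ip{\xi}{z(t)}$ with $\xi$ standard normal.
Suppose that a set $S\subset\R^n$ has polynomial covering numbers relative to a length $R$, and that its elements have norm at most $b$. Then
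\begin{equation}\label{eq:key}
E\sup_{z\in S}|\ip{\xi}{z}|\lesssim\sqrt{bR}.
\end{equation}
By symmetrization, the same bound controls centered sums.

Let $R$ be the Euclidean norm of the vector of envelopes and $M$ its largest entry.
In mean square, $R$ is bounded and $M$ tends to zero.
Applied to the products $z_i(s)z_i(t)$, the inequality bounds the uniform distance $\Delta$ between the sample covariance $\ip{z(s)}{z(t)}$ and its limit:
$$
E\Delta\lesssim E[MR]+o(1)\to0 .
$$
Applied to the differences $z(s)-z(t)$, it bounds the expected modulus of continuity of both processes, at distance $\delta$, by a multiple of
$$
(\delta^2+4E\Delta)^{1/4}.
$$
These two estimates take the place of both functional limit theorems.

Little is then left of the Bahadur representation.
We treat the whole vector in the normal equations first, so its stochastic boundedness needs no separate proof.
The design matrix is covered by (\ref{eq:key}) with the residual replaced by the constant one.
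The bias is bounded by counting the observations near the cutoff.

\section{The Framework and the Theorems}\label{sec:framework}

\subsection{The General Framework}

The data are copies $O_1,\dots,O_n$ of $O=(Y,D,X)$, where $X$ is the running variable and the cutoff is $0$.
Functions $g_1(Y,\theta)$, $\theta\in\Theta_1$, and $g_2(D,\theta)$, $\theta\in\Theta_2$, are given.
Let $\T$ be the disjoint union of $\Theta_1$ and $\Theta_2$, and let $g_t(O)$ be the function with index $t\in\T$.
(CHS index by $\Theta_1\times\Theta_2\times\{1,2\}$, which only repeats coordinates.)
Put
$$
\mu_t(x)=E[g_t(O)\mid X=x],\qquad \Res_t(O)=g_t(O)-\mu_t(X),\qquad \sigma(s,t|x)=E[\Res_s\Res_t\mid X=x].
$$
Fix integers $0\le v\le p$, and let $m_k^\pm$ be the function $t\mapsto\mu_t^{(v)}(0^\pm)$ on $\Theta_k$.
Given operators $\phi:\ell^\infty(\Theta_1)\to\ell^\infty(\Theta_1')$, $\psi:\ell^\infty(\Theta_2)\to\ell^\infty(\Theta_2')$ and $\Upsilon:\ell^\infty(\Theta_1'\times\Theta_2')\to\ell^\infty(\Theta'')$, the local Wald estimand is
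\begin{equation}\label{eq:tau}
\tau=\Upsilon(J_1/J_2),\qquad J_1=\phi(m_1^+)-\phi(m_1^-),\qquad J_2=\psi(m_2^+)-\psi(m_2^-).
\end{equation}

\begin{example}[Fuzzy Quantile RDD]\label{ex:fq}
Let $D$ be binary, $Y=(Y^*,D)$ and $v=0$.
Take $g_1=\one\{Y^*\le y,D=d\}$ and $g_2=\one\{D=d\}$, with $y$ ranging over a finite union of compact intervals.
If $\phi$ and $\psi$ are identities, the Wald ratio gives the compliers' two potential outcome distribution functions.
The operator $\Upsilon$ inverts them and takes the difference.
\end{example}

A class $\mathcal G$ of measurable functions is of \emph{VC type} with finite measurable envelope $G$ if there are constants $A,V$ with the following property.
For every finitely supported measure $Q$ and every $\varepsilon\in(0,1]$, the class is a union of at most $(A/\varepsilon)^V$ pieces of $L^2(Q)$-diameter at most $\varepsilon\|G\|_{L^2(Q)}$.
The usual definition by balls implies this one, with $A$ doubled.

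Weak convergence is written $\leadsto$, and outer probability is used where needed.
Conditional weak convergence $Z_n\cw Z$ means that $\sup_\beta|E_\xi\beta(Z_n)-E\beta(Z)|\to0$ in probability.
Here $E_\xi$ holds the data fixed, and $\beta$ ranges over the $1$-Lipschitz functions bounded by one.

\subsection{The Local Wald Estimator}

Let $K$ be a kernel, $r_p(u)=(1,u,\dots,u^p)^\top$ and $\Gamma^\pm=\int_{\R_\pm}Kr_pr_p^\top$.
The bandwidth at index $t$ is $c_th$, where $h=h_n$.
Write $U_i=X_i/h$, and let $e_0,\dots,e_p$ be the standard basis of $\R^{p+1}$.
The one-sided fits are
$$
\hat\alpha_t^\pm=\arg\min_\alpha\sum_{i:\,\pm X_i>0}\big(g_t(O_i)-r_p(U_i/c_t)^\top\alpha\big)^2K(U_i/c_t),
\qquad
\hat\mu_t^{(v)}(0^\pm)=\frac{v!\,e_v^\top\hat\alpha_t^\pm}{(c_th)^v}.
$$
Substituting them in (\ref{eq:tau}) gives $\hat\tau$.
With $f$ the density of $X$, the associated linear processes are
\begin{equation}\label{eq:nu}
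\nu_n^\pm(t)=\frac{v!}{f(0)\sqrt{nc_th}}\sum_{i:\,\pm X_i>0}e_v^\top(\Gamma^\pm)^{-1}r_p(U_i/c_t)K(U_i/c_t)\,\Res_t(O_i).
\end{equation}

\subsection{Weak Convergence}

We number the assumptions as CHS do.

\begin{assumption}\label{a:1}
Fix $\underline x<0<\overline x$ and $0<\underline c\le\overline c<\infty$.\\
(i) The observations are i.i.d., $f$ is continuous at $0$, and $f(0)>0$.\\
(ii) (a) The classes $\{g_t\}$ and $\{\mu_t\}$ are of VC type with a common envelope $F$, and for every $\eta>0$,
\begin{equation}\label{eq:moment}
E\big[F^2;\,|X|\le\overline ch\big]=O(h),\qquad E\big[F^2;\,|X|\le\overline ch,\ F>\eta\sqrt{nh}\big]=o(h).
\end{equation}
(b) The functions $\mu_t,\dots,\mu_t^{(p)}$ are Lipschitz on $[\underline x,0)$ and on $(0,\overline x]$, with a constant free of $t$.
(c) As $x\to0^\pm$, $\sigma(s,t|x)$ tends to $\sigma(s,t|0^\pm)$ uniformly in $(s,t)$.
(d) Every $\Res_t$ is the pointwise limit of a sequence from a fixed countable subclass.\\
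(iii) $c_t\in[\underline c,\overline c]$ for all $t$, and $h\to0$, $nh\to\infty$, $nh^{2p+3}\to0$.\\
(iv) $K\ge0$ is continuous on $[-1,1]$ and zero elsewhere, $\{K(\cdot/c):c>0\}$ is of VC type with envelope $\kappa=\sup K$, and $\Gamma^\pm$ are positive definite.
\end{assumption}

Parts (i), (ii)(b) and (iii) are weaker than in CHS, who also require $f\in C^1$, one more Lipschitz derivative, Lipschitz $c_t$, and $nh^2\to\infty$.
Part (iv) is theirs, with the envelope used in their proofs.
Part (ii)(d) is the separability for which they invoke one-sided continuity in $\theta$.
The other two parts are stated in the form in which CHS use them.

In (ii)(a), CHS print the condition $E[F^{2+\epsilon};\,\underline x\le X\le\overline x]<\infty$.
They infer (\ref{eq:moment}) from it, as conditions 3 and 4 in their Appendix A.3.
By Markov's inequality, the inference is valid when $E[F^{2+\epsilon}\mid X=x]$ is bounded near $0$.
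Such conditional moment bounds are customary (Calonico, Cattaneo and Titiunik, 2014; Ma, Sasaki and Yu, 2026).

In (ii)(c), CHS ask for bounded $x$-derivatives of $\sigma(s,t|x)$, without saying whether the bound may depend on $(s,t)$.
Their check of condition 5 treats it as uniform, and our (ii)(c) then follows.
Appendix \ref{sec:counter} shows that the theorem fails under the weaker reading of either part.

\begin{assumption}\label{a:2}
(i) The operators $\phi$, $\psi$ and $\Upsilon$ are Hadamard differentiable at $m_1^\pm$, $m_2^\pm$ and $J_1/J_2$, tangentially to given subspaces, with derivatives $\phi'_\pm$, $\psi'_\pm$ and $\Upsilon'$.
(ii) $\inf|J_2|>0$.
(iii) $nh^{1+2v}\to\infty$.
\end{assumption}

For $a^+,a^-\in\ell^\infty(\T)$, let $\bar a_k^\pm$ be the function $t\mapsto c_t^{-v-1/2}a^\pm(t)$ on $\Theta_k$, and define the linear map
$$
\Lambda(a^+,a^-)=\Upsilon'\left(\frac{J_2\,[\phi'_+(\bar a_1^+)-\phi'_-(\bar a_1^-)]-J_1\,[\psi'_+(\bar a_2^+)-\psi'_-(\bar a_2^-)]}{J_2^2}\right).
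$$
As is implicit in CHS, the tangent subspaces are large enough for the limit below to be defined almost surely.

\begin{theorem}[Weak Convergence]\label{thm:1}
Under Assumption \ref{a:1}, $(\nu_n^+,\nu_n^-)\leadsto(\G^+,\G^-)$ in $\ell^\infty(\T)^2$.
The limits are independent, tight, centered Gaussian processes with covariances
$$
H^\pm(s,t)=(v!)^2\,\frac{\sigma(s,t|0^\pm)\,e_v^\top(\Gamma^\pm)^{-1}\Psi^\pm(s,t)(\Gamma^\pm)^{-1}e_v}{\sqrt{c_sc_t}\,f(0)},
$$
where $\Psi^\pm(s,t)=\int_{\R_\pm}r_p(u/c_s)r_p(u/c_t)^\top K(u/c_s)K(u/c_t)\,du$.
If Assumption \ref{a:2} also holds, then
$$
\sqrt{nh^{1+2v}}\,(\hat\tau-\tau)\leadsto\Lambda(\G^+,\G^-)\quad\text{in }\ell^\infty(\Theta'').
$$
\end{theorem}

Appendix \ref{sec:proof1} contains the proof.
CHS omit the factor $(v!)^2$, which equals one for the RDD ($v=0$) and the RKD ($v=1$).

\subsection{Multiplier Bootstrap}

Given estimators $\tilde\mu_t$ and $\hat f$, define $\hat\nu_{\xi,n}^\pm$ by (\ref{eq:nu}), with $\xi_i\{g_t(O_i)-\tilde\mu_t(X_i)\}$ in place of $\Res_t(O_i)$ and $\hat f$ in place of $f(0)$.
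Since $\Lambda$ will be applied to these processes, the three derivatives are now taken to be bounded linear maps on the whole spaces.

\begin{assumption}\label{a:3}
The multipliers $\xi_1,\dots,\xi_n$ are i.i.d.\ standard normal and independent of the data.
\end{assumption}

\begin{assumption}\label{a:4}
(a) In probability, $\hat f\to f(0)$ and
$$
d_n:=\sup_t\sup_{0<|x|\le c_th}|\tilde\mu_t(x)-\mu_t(x)|\to0 .
$$
(b) With probability tending to one, $\{\tilde\mu_t\}$ is of VC type on $0<|x|\le\overline ch$ with envelope $C(1+F)$, for fixed nonrandom constants $A,V,C$.
\end{assumption}

CHS state only part (a), which does not suffice (Appendix \ref{sec:counter}).
For the first stage in their Lemma 7, however, (b) follows from (a).
There $\tilde\mu_t(hu)$ is a polynomial in $u$ of degree at most $p$ on each side of zero.
The $\mu_t$ are uniformly bounded near zero by Assumption \ref{a:1}(ii)(a)--(b).
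So, with probability tending to one, these polynomials are bounded by a constant on $0<|u|\le\underline c$.
Their coefficients are then bounded too, and a grid of coefficients gives the required pieces.

\begin{theorem}[Conditional Weak Convergence]\label{thm:2}
Under Assumptions \ref{a:1}--\ref{a:4},
$$
(\hat\nu_{\xi,n}^+,\hat\nu_{\xi,n}^-)\cw(\G^+,\G^-)\qquad\text{and}\qquad\Lambda(\hat\nu_{\xi,n}^+,\hat\nu_{\xi,n}^-)\cw\Lambda(\G^+,\G^-).
$$
\end{theorem}

Appendix \ref{sec:proof2} contains the proof.

\subsection{Fuzzy Quantile RDD Revisited}

In Example \ref{ex:fq} we may take $F=1$, so (\ref{eq:moment}) is automatic.
Each product $g_sg_t$ is zero or another member $g_{t'}$ of the class.
Hence $\sigma(s,t|\cdot)$ equals $-\mu_s\mu_t$ or $\mu_{t'}-\mu_s\mu_t$, and (ii)(c) follows from (ii)(b).
For (ii)(d), approach $y$ from the right, using the rationals and the right endpoints of the intervals.
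Thus our readings add nothing in the design for which CHS developed their theory.

\section{Extension to Estimated Bandwidths}\label{sec:ext}

Theorem \ref{thm:1} concerns deterministic bandwidths, but practitioners estimate them.
Our proof is uniform in the bandwidth constant, and so it covers this case as well.

\begin{corollary}\label{cor}
Let Assumptions \ref{a:1} and \ref{a:2} hold, and let $\hat c_t\in[\underline c,\overline c]$ satisfy $\sup_t|\hat c_t-c_t|\to0$ in probability.
Then the estimator $\hat\tau$ with bandwidths $\hat c_th$ has the limit given in Theorem \ref{thm:1}.
\end{corollary}

Appendix \ref{sec:proofcor} contains the proof.

\section{Summary}\label{sec:summary}

The limit theory of local Wald estimators reduces to inequality (\ref{eq:key}).
Applied to products, it gives uniform convergence of the sample covariance.
Applied next to differences, it gives tightness of the estimator and of its bootstrap together.
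The same inequality disposes of the design matrix and of the estimated residuals.

\appendix
\section{Mathematical Appendix}\label{sec:math}

The norm $|\cdot|$ and the inner product are Euclidean, and $\xi$ is a standard normal vector in $\R^n$, independent of the data.
The sign $\lesssim$ hides a constant that depends neither on $n$ nor on the sample.
We use three textbook facts, with numbers referring to van der Vaart and Wellner (1996).
\begin{itemize}
\item[(F1)] \emph{Lindeberg's theorem.} Let $V_{n1},\dots,V_{nn}$ be independent centered vectors of fixed dimension. If the covariance of their sum tends to $\Sigma$ and $\sum_iE[|V_{ni}|^2;|V_{ni}|>\eta]\to0$ for all $\eta>0$, then the sum converges in law to $N(0,\Sigma)$.
\item[(F2)] \emph{Equicontinuity criterion} (Theorems 1.5.4 and 1.5.7, Addendum 1.5.8). Let $(T,\rho)$ be a totally bounded semimetric space, and put $\omega_\delta(Z)=\sup_{\rho(s,t)<\delta}|Z(s)-Z(t)|$. Suppose that bounded processes $Z_n$ have convergent finite-dimensional laws and that $\lim_{\delta\downarrow0}\limsup_nE\omega_\delta(Z_n)=0$. Then they converge weakly in $\ell^\infty(T)$ to a tight limit with uniformly $\rho$-continuous paths.
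\item[(F3)] \emph{Delta method} (Lemma 3.9.3, Theorem 3.9.4). Hadamard derivatives obey the chain rule. If $a_n\to\infty$ and $a_n(\hat m-m)$ converges weakly to a tight limit $Z$ in the tangent space for $\Phi$ at $m$, then $a_n(\Phi(\hat m)-\Phi(m))\leadsto\Phi'_m(Z)$.
\end{itemize}

Call a family of random vectors $z(t)$ \emph{separable} if, for each $t$, some sequence $t_m$ from a fixed countable set has $z(t_m)\to z(t)$ for all $n$ and all samples.
Below, dominated convergence makes means and covariances converge along these sequences, and hence also their uniform limits.
All suprema that we integrate over the data, including $\omega_\delta$, therefore reduce to countable ones.

\subsection{The Maximal Inequality}

Say that $S\subset\R^n$ has \emph{scale} $R$ if $|z|\le R$ on $S$ and, for each integer $j\ge1$, $S$ is a union of at most $A^j$ pieces of diameter at most $2^{-j}R$.
The constant $A$ may change from one use to the next, but never depends on $n$ or the sample.
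Subsets of $S$ then have scale $R$, and $S-S$ has scale $2R$.

\begin{lemma}\label{lem:max}
(i) If $S$ has scale $R$ and $|z|\le b$ on $S$, then $E_\xi\sup_{z\in S}|\ip{\xi}{z}|\lesssim\sqrt{bR}$.\\
(ii) Let $z(t)$, $t\in T$, be separable, with independent coordinate processes $z_1,\dots,z_n$.
Suppose that $S=\{z(t):t\in T\}$ is as in (i) for every sample, with random $b$ and $R$, and that $ER<\infty$. Then
$$
E\sup_t\Big|\sum_i\big(z_i(t)-Ez_i(t)\big)\Big|\lesssim E\sqrt{bR}.
$$
\end{lemma}

\begin{proof}
(i) For vectors $y_1,\dots,y_k$ of norm at most $a$, Jensen's inequality gives $\exp(\lambda E\max_l|\ip{\xi}{y_l}|)\le2ke^{\lambda^2a^2/2}$ for all $\lambda>0$.
Hence $E\max_l|\ip{\xi}{y_l}|\le a\sqrt{2\log(2k)}$.

We may assume $0<b\le R$.
Choose the integer $m\ge0$ with $2^{-m-1}R<b\le2^{-m}R$, and put $z^{(m)}=0$.
For $j>m$, mark one point in each piece at level $j$, and let $z^{(j)}$ be the mark of a piece containing $z$.
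Then $z=\sum_{j>m}(z^{(j)}-z^{(j-1)})$.
The $j$-th term takes at most $A^{2j}$ values, each of norm at most $3\cdot2^{-j}R$.
Therefore
$$
E_\xi\sup_{z\in S}|\ip{\xi}{z}|\lesssim R\sum_{j>m}2^{-j}\sqrt j\lesssim2^{-m/2}R\le\sqrt{2bR}.
$$

(ii) Let $z'$ be an independent copy of $z$, and let $\zeta_i$ be the sign of $\xi_i$, so that $E[\xi\mid\zeta]=\sqrt{2/\pi}\,\zeta$.
By Jensen's inequality and the symmetry of each $z_i-z_i'$, the left side is at most
$$
E\sup_t|\ip{\zeta}{z(t)-z'(t)}|\le2E\sup_t|\ip{\zeta}{z(t)}|\le\sqrt{2\pi}\,E\sup_t|\ip{\xi}{z(t)}|.
$$
Now apply (i) given the data.
\end{proof}

\subsection{Auxiliary Lemmas}

The first lemma treats a sum and its multiplier version together. Dependence of $z$, $F_i$ and $R$ on $n$ is suppressed.

\begin{lemma}\label{lem:clt}
Let $z(t)$, $t\in T$, be separable, with independent centered coordinate processes satisfying $|z_i(t)|\le F_i$.
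Put $R=(\sum_iF_i^2)^{1/2}$, and suppose that
\begin{itemize}
\item[(a)] $\{z(t):t\in T\}$ has scale $R$ for every sample;
\item[(b)] $ER^2=O(1)$, and $\sum_iE[F_i^2;F_i>\eta]\to0$ for every $\eta>0$;
\item[(c)] $E\ip{z(s)}{z(t)}\to H(s,t)$ uniformly on $T^2$.
\end{itemize}
Then $Z_n=\sum_iz_i$ and $Z_n^\xi=\ip{\xi}{z}$ satisfy $Z_n\leadsto Z$ and $Z_n^\xi\cw Z$ in $\ell^\infty(T)$, where $Z$ is a tight centered Gaussian process with covariance $H$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Products.}
Let $M=\max_iF_i$.
Since $EM^2\le\eta^2+\sum_iE[F_i^2;F_i>\eta]$ for every $\eta$, we have $EM^2\to0$.
The vectors $y(s,t)=(z_i(s)z_i(t))_{i\le n}$ have scale $2MR$, because $|y(s,t)|\le MR$ and
$$
|y(s,t)-y(s',t')|\le M|z(s)-z(s')|+M|z(t)-z(t')|.
$$
Put $\Delta=\sup_{s,t}|\ip{z(s)}{z(t)}-H(s,t)|$.
Lemma \ref{lem:max}(ii) and (c) give
$$
E\Delta\lesssim E[MR]+o(1)\le(EM^2\,ER^2)^{1/2}+o(1)\to0 .
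$$

\textbf{Step 2: Differences.}
The formula $\rho(s,t)^2=H(s,s)-2H(s,t)+H(t,t)$ defines a semimetric, and $\rho(s,t)^2$ is within $4\Delta$ of $|z(s)-z(t)|^2$.
For any $\delta>0$, some $n$ and some sample have $\Delta<\delta^2$.
A finite $\delta$-net of the bounded set $\{z(t)\}\subset\R^n$ for that sample gives a $\sqrt5\,\delta$-net of $(T,\rho)$.
So $(T,\rho)$ is totally bounded.

The set $\{z(s)-z(t):\rho(s,t)<\delta\}$ has scale $2R$, and its elements have norm at most $(\delta^2+4\Delta)^{1/2}$.
Both parts of Lemma \ref{lem:max}, followed by H\"older's inequality, give
\begin{equation}\label{eq:mod}
E\omega_\delta(Z_n)+E\omega_\delta(Z_n^\xi)\lesssim(ER)^{1/2}(\delta^2+4E\Delta)^{1/4}\lesssim\sqrt\delta+o(1).
\end{equation}

\textbf{Step 3: Finite index sets.}
By (b), (c) and (F1), the finite-dimensional laws of $Z_n$ converge to centered normal laws with covariance $H$.
Then (\ref{eq:mod}) and (F2) give $Z_n\leadsto Z$.

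Next choose $\Pi:T\to T$ with finite range and $\rho(t,\Pi t)<\delta$ for all $t$.
Given the data, $Z_n^\xi$ is exactly Gaussian on that range.
Its covariance matrix $\hat\Sigma$ is within $\Delta$, entry by entry, of the corresponding matrix $\Sigma$ for $Z$.
Couple the two laws as $\hat\Sigma^{1/2}\gamma$ and $\Sigma^{1/2}\gamma$, with $\gamma$ standard normal.
With $\|\cdot\|_{\mathrm F}$ the Frobenius norm, this gives
$$
\sup_\beta|E_\xi\beta(Z_n^\xi)-E\beta(Z)|\le E_\xi\omega_\delta(Z_n^\xi)+\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{\mathrm F}+E[2\wedge\omega_\delta(Z)].
$$
The middle term tends to zero in probability, since the matrix square root is continuous.
Let $n\to\infty$ and then $\delta\downarrow0$, using (\ref{eq:mod}) and the uniform continuity of $Z$.
\end{proof}

The second lemma supplies the scale.
Let $\mathcal W$ consist of the weights
$$
w_{q,c}^\pm(u)=(u/c)^qK(u/c)\one\{\pm u>0\},\qquad q=0,\dots,2p,\quad c\in[\underline c,\overline c].
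$$
They are bounded by $\kappa$ and vanish for $|u|>\overline c$.
Put $I_i=\one\{0<|U_i|\le\overline c\}$ and $N=\sum_iI_i$, so that $EN=O(nh)$.
For functions $g$ and $G$ of one observation, define
$$
z(w,g)=\Big(\frac{w(U_i)g(O_i)}{\sqrt{nh}}\Big)_{i\le n},\qquad R_G=\kappa\Big(\frac1{nh}\sum_iI_iG(O_i)^2\Big)^{1/2}.
$$

\begin{lemma}\label{lem:scale}
If Assumption \ref{a:1}(iv) holds and $\mathcal G$ is of VC type with envelope $G$, then $\{z(w,g):w\in\mathcal W,\ g\in\mathcal G\}$ has scale $R_G$.
\end{lemma}

\begin{proof}
We have $|w_{q,c}^\pm(u)-w_{q,c'}^\pm(u)|\lesssim|K(u/c)-K(u/c')|+|c-c'|$.
Intersecting the pieces for the kernel class with short intervals of $c$ shows that $\mathcal W$ is of VC type with envelope $\kappa$.
Also,
$$
|z(w,g)-z(w',g')|^2\le\frac2{nh}\sum_iI_iG(O_i)^2(w-w')^2(U_i)+\frac{2\kappa^2}{nh}\sum_iI_i(g-g')^2(O_i).
$$
Split $\mathcal W$ at level $\varepsilon$ for the measure with mass $I_iG(O_i)^2$ at $U_i$.
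Split $\mathcal G$ at level $\varepsilon$ for the measure with mass $I_i$ at $O_i$.
On each product of two pieces, the right side is at most $4\varepsilon^2R_G^2$.
The number of products is bounded by a polynomial in $1/\varepsilon$, so it remains to take $\varepsilon=2^{-j-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}\label{sec:proof1}

\begin{proof}
\textbf{Step 1: The weighted residuals.}
Apply Lemma \ref{lem:clt} to the vectors $z(w,\Res_t)$, indexed by $(w,t)\in\mathcal W\times\T$, with $F_i=2\kappa I_iF(O_i)/\sqrt{nh}$.
They are centered because $E[\Res_t\mid X]=0$.
They are separable by Assumption \ref{a:1}(ii)(d) and the right-continuity of $c\mapsto w_{q,c}^\pm(u)$.
By the triangle inequality, $\{\Res_t\}$ is of VC type with envelope $2F$, so Lemma \ref{lem:scale} gives (a).
Condition (b) is (\ref{eq:moment}).

For (c), weights on opposite sides of zero give covariance zero.
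For weights on the same side,
\begin{equation}\label{eq:cov}
E\ip{z(w,\Res_s)}{z(w',\Res_t)}=\int w(u)w'(u)\,\sigma(s,t|hu)f(hu)\,du\ \to\ f(0)\,\sigma(s,t|0^\pm)\int ww' .
\end{equation}
The convergence is uniform by Assumption \ref{a:1}(i) and (ii)(c), because $\sigma(\cdot,\cdot|0^\pm)$ is bounded.
For this boundedness, average $|\sigma(s,t|X)|\le4E[F^2\mid X]$ over $0<\pm X\le\overline ch$, and use (ii)(c) and (\ref{eq:moment}).

Hence $Z_n\leadsto Z$ and $Z_n^\xi\cw Z$ in $\ell^\infty(\mathcal W\times\T)$.
Let $\mathbf Z_n^\pm(c,t)$ be the vector with entries $Z_n(w_{q,c}^\pm,t)$, $q=0,\dots,p$. Then
$$
\nu_n^\pm(t)=v!\,c_t^{-1/2}\,e_v^\top\big(f(0)\Gamma^\pm\big)^{-1}\mathbf Z_n^\pm(c_t,t).
$$
So $(\nu_n^+,\nu_n^-)=LZ_n$ for a fixed bounded linear map $L$, and it converges weakly to $(\G^+,\G^-):=LZ$.
By (\ref{eq:cov}), the two Gaussian components have covariances $H^\pm$.
They are uncorrelated, and hence independent.

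\textbf{Step 2: The local polynomial fits.}
At bandwidth $ch$, the normalized design matrix $\hat\Gamma^\pm(c)$ has entries
$$
\frac1{nch}\sum_iw_{q+q',c}^\pm(U_i)=\frac1{c\sqrt{nh}}\sum_iz_i(w_{q+q',c}^\pm,1),\qquad0\le q,q'\le p .
$$
Lemmas \ref{lem:scale} and \ref{lem:max}(ii), with $\mathcal G=\{1\}$, give $E\sup_c\|\hat\Gamma^\pm(c)-E\hat\Gamma^\pm(c)\|_{\mathrm F}\lesssim(nh)^{-1/2}$.
Also, $E\hat\Gamma^\pm(c)=\int_{\R_\pm}K(u)r_p(u)r_p(u)^\top f(chu)\,du$ tends to $f(0)\Gamma^\pm$ uniformly in $c$.
Thus, with probability tending to one, all these matrices are invertible, and $\hat\Gamma^\pm(c)^{-1}\to(f(0)\Gamma^\pm)^{-1}$ uniformly in probability.

Write $g_t(O_i)$ as the sum of three terms: the one-sided Taylor polynomial of $\mu_t$ of degree $p$, its remainder, and $\Res_t(O_i)$.
Least squares reproduces the polynomial exactly.
The fit with bandwidth $ch$ therefore satisfies
\begin{equation}\label{eq:exact}
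\sqrt{nh^{1+2v}}\,\big(\hat\mu_t^{(v)}(0^\pm)-\mu_t^{(v)}(0^\pm)\big)=v!\,c^{-v-1}e_v^\top\hat\Gamma^\pm(c)^{-1}\big(\mathbf Z_n^\pm(c,t)+\mathbf B_n^\pm(c,t)\big),
\end{equation}
where $\mathbf B_n^\pm$ is $\mathbf Z_n^\pm$ with the remainder in place of $\Res_t$.
Only $N$ observations can contribute, and for them the remainder is $O(h^{p+1})$ by Assumption \ref{a:1}(ii)(b). So
$$
\sup_{c,t}|\mathbf B_n^\pm(c,t)|\lesssim\frac{Nh^{p+1}}{\sqrt{nh}}=O_p\big(\sqrt{nh^{2p+3}}\big)=o_p(1).
$$
Step 1 gives $\sup_{c,t}|\mathbf Z_n^\pm(c,t)|=O_p(1)$.
At $c=c_t$, then, (\ref{eq:exact}) equals $c_t^{-v-1/2}\nu_n^\pm(t)+o_p(1)$, uniformly in $t$.

\textbf{Step 3: The Wald ratio.}
Since $\inf|J_2|>0$, for small $a_1,a_2$ we have, in supremum norm,
$$
\frac{J_1+a_1}{J_2+a_2}-\frac{J_1}{J_2}=\frac{J_2a_1-J_1a_2}{J_2^2}+O\big(\|a_1\|_\infty^2+\|a_2\|_\infty^2\big).
$$
By the chain rule, (\ref{eq:tau}) is a Hadamard differentiable function of $(m_1^\pm,m_2^\pm)$.
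Its derivative in the direction $(\bar a_1^\pm,\bar a_2^\pm)$ is $\Lambda(a^+,a^-)$.
Steps 1 and 2 and (F3) now give the limit of $\hat\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}\label{sec:proof2}

\begin{proof}
Directly from its definition, conditional weak convergence is preserved by bounded linear maps, and by perturbations whose norm has conditional mean $o_p(1)$.
Step 1 above thus gives $LZ_n^\xi\cw(\G^+,\G^-)$.
Writing $\hat\nu=(\hat\nu_{\xi,n}^+,\hat\nu_{\xi,n}^-)$, it suffices to show that $E_\xi\|\hat\nu-LZ_n^\xi\|_\infty=o_p(1)$.

We have $\hat\nu=(f(0)/\hat f)(LZ_n^\xi+P_n)$, where $\|P_n\|_\infty\lesssim\sup_{z\in S}|\ip{\xi}{z}|$ and
$$
S=\big\{z(w_{q,c_t}^\pm,\ \mu_t-\tilde\mu_t):q\le p,\ t\in\T\big\}.
$$
On the event in Assumption \ref{a:4}(b), Lemma \ref{lem:scale} shows that $S$ has scale $(C+1)R_{1+F}=O_p(1)$.
Its elements have norm at most $\kappa d_n\sqrt{N/(nh)}=o_p(1)$.
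Lemma \ref{lem:max}(i) gives $E_\xi\|P_n\|_\infty=o_p(1)$.
It also gives $E_\xi\|Z_n^\xi\|_\infty\lesssim R_{2F}=O_p(1)$.
Since $f(0)/\hat f\to1$ in probability, the claim follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{sec:proofcor}

\begin{proof}
By (\ref{eq:cov}), the squared $\rho$-distance between $(w_{q,c}^\pm,t)$ and $(w_{q,c'}^\pm,t)$ is at most a constant times $\int(w_{q,c}^\pm-w_{q,c'}^\pm)^2$.
By dominated convergence, this integral is continuous on $[\underline c,\overline c]^2$, and it vanishes on the diagonal.
So (\ref{eq:mod}) gives $\sup_t|\mathbf Z_n^\pm(\hat c_t,t)-\mathbf Z_n^\pm(c_t,t)|=o_p(1)$.
The bounds in Step 2 of Appendix \ref{sec:proof1} are uniform in $c$.
Replacing $c_t$ by $\hat c_t$ therefore changes (\ref{eq:exact}) by $o_p(1)$ uniformly in $t$, and Step 3 applies as before.
\end{proof}

\section{Counterexamples to the Literal Readings}\label{sec:counter}

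In all three examples, $X$ is uniform on $[-1,1]$, $g_2=D=\one\{X>0\}$, and the operators are identities.
The kernel is uniform, $v=0$, $p=2$, $c_t=1$ and $h=n^{-1/4}$.
Let $\zeta$ be a fair random sign independent of $X$.
In each case $\mu_t=0$ for $t\in\Theta_1$.

{\bf An unconditional moment does not suffice.}
Let $\Theta_1$ be a single point and $g_1=Y$.
Given $X=x\ne0$, let $Y$ equal each of $\pm x^{-2}$ with probability $x^4/2$, and zero otherwise.
The conditional variance is one, and $E|Y|^{2+\epsilon}=E|X|^{-2\epsilon}<\infty$ for $\epsilon<1/2$.
So the printed assumptions of CHS hold with $F=1+|Y|$.
But the expected number of observations with $|X_i|\le h$ and $Y_i\ne0$ is $nh^5/5\to0$.
Hence $\nu_n^+=0$ with probability tending to one, although the claimed limiting variance is positive.

{\bf Index-by-index derivative bounds do not suffice.}
Let $\Theta_1=\mathbb N$, $Y=(X,\zeta)$ and $g_1(Y,\theta)=\zeta e^{-\theta|X|}$.
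The class is of VC type with envelope one, because $Q(g_s-g_t)^2\le|Qe^{-s|X|}-Qe^{-t|X|}|$ for any probability measure $Q$.
Each $\sigma(s,t|x)=e^{-(s+t)|x|}$ has a bounded derivative away from zero, and tends to one at zero.
The claimed limit is therefore almost surely a nonzero constant function on $\Theta_1$.
But $\inf_{t\in\Theta_1}|\nu_n^+(t)|=0$ for every sample.

{\bf A uniformly consistent first stage does not suffice.}
Let $\Theta_1=\mathbb N$, $g_1=Y=\zeta$ and $\hat f=f(0)$.
Set $\tilde\mu_t(X_i)=\pm(nh)^{-1/4}$, with the signs running through all of $\{-1,1\}^n$ as $t$ varies in $\Theta_1$, and set $\tilde\mu_t=0$ away from the data.
On $\Theta_2$, use the true regression function.
Then Assumption \ref{a:4}(a) holds.
Choosing the signs to align all the terms gives
$$
\sup_t|\hat\nu_{\xi,n}^+(t)|\ge\frac{(nh)^{-3/4}}{f(0)}\sum_{i:\,X_i>0}\big|\xi_i\,e_0^\top(\Gamma^+)^{-1}r_2(U_i)K(U_i)\big|-O_p(1).
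$$
The right side is of order $(nh)^{1/4}$ and diverges in probability.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D.W.K. (1994). Empirical process methods in econometrics. In \emph{Handbook of Econometrics}, Vol.~4. Elsevier.

Calonico, S., M.D. Cattaneo and R. Titiunik (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica} 82, 2295--2326.

Cattaneo, M.D., R.P. Masini and W.G. Underwood (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

Chen, H., H.D. Chiang and Y. Sasaki (2020). Quantile treatment effects in regression kink designs. \emph{Econometric Theory} 36. arXiv:1703.05109.

Chernozhukov, V., D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. \emph{Annals of Statistics} 42, 1564--1597.

Chiang, H.D., Y.-C. Hsu and Y. Sasaki (2019). Robust uniform inference for quantile treatment effects in regression discontinuity designs. \emph{Journal of Econometrics} 211, 589--618. Numbering follows arXiv:1702.04430.

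Dudley, R.M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{Journal of Functional Analysis} 1, 290--330.

Einmahl, U. and D.M. Mason (1997). Gaussian approximation of local empirical processes indexed by functions. \emph{Probability Theory and Related Fields} 107, 283--311.

Einmahl, U. and D.M. Mason (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Annals of Statistics} 33, 1380--1403.

Fan, J. and I. Gijbels (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall.

Frandsen, B.R., M. Fr\"olich and B. Melly (2012). Quantile treatment effects in the regression discontinuity design. \emph{Journal of Econometrics} 168, 382--395.

Gin\'e, E. and J. Zinn (1991). Gaussian characterization of uniform Donsker classes of functions. \emph{Annals of Probability} 19, 758--782.

Kosorok, M.R. (2003). Bootstraps of sums of independent but not identically distributed stochastic processes. \emph{Journal of Multivariate Analysis} 84, 299--318.

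Kosorok, M.R. (2008). \emph{Introduction to Empirical Processes and Semiparametric Inference}. Springer.

Ma, J., Y. Sasaki and Z. Yu (2026). Generic covariate adjustment for regression discontinuity designs. arXiv:2609.29249.

Pollard, D. (1990). \emph{Empirical Processes: Theory and Applications}. Institute of Mathematical Statistics.

Portier, F. (2021). Nearest neighbor process: weak convergence and non-asymptotic bound. arXiv:2110.15083.

van der Vaart, A.W. and J.A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Van Dijcke, D. (2025). Regression discontinuity design with distribution-valued outcomes. arXiv:2504.03992.

\endgroup
\end{document}
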